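# ALMOST EVERYWHERE CONVERGENCE OF REAL DOUBLE-SHIFT INVERSE ITERATION FOR DIAGONALISABLE PENCILS, WITH APPLICATION TO INEXACT SOLVES AND THE TRIDIAGONAL LR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Inverse iteration with a fixed linear normalisation is Newton's method for $Ax=\lambda Mx$. Its usual convergence theory is local, and with real data it cannot reach a complex eigenvalue. We study the real version that takes two shifts per step, chosen by the unmodified Francis rule. We assume exact arithmetic, real $A$ and $M$ with $M$ nonsingular, a minimal polynomial of degree at least three, and a generic normalisation vector. If $M^{-1}A$ is diagonalisable, then from almost every real starting vector the iteration converges quadratically to a real invariant subspace of dimension one or two. The length of the initial phase has an exponential tail. Without diagonalisability, the shifts still come arbitrarily close to the spectrum. For simple eigenvalues and inexact solves, the residual tends to zero outside a set of starting vectors whose Gaussian measure vanishes with the inner tolerance. We deduce that the LR algorithm with Francis double shifts deflates almost every real tridiagonal matrix.

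*AMS subject classification:* Primary 65F15, Secondary 65F10, 37N30.

*Key words:* Inverse iteration, global convergence, Francis double shift, LR algorithm, inexact solves.

## 1 Introduction.

We consider the eigenvalue problem $Ax=\lambda Mx$, where $A$ and $M$ are real $n\times n$ matrices and $M$ is nonsingular. No symmetry or normality is assumed. The question is whether an iteration built from the shifted systems

$$(A-\xi M)y=Mx \tag{1.1}$$

can be trusted when no good starting guess is available.

Freitag and Spence [7] analyse inverse iteration under a fixed linear normalisation $c^Hx=1$. The exact method is Newton's method (see also [12]), and they identify the inexact method as a modified Newton method. This gives linear convergence for a small fixed inner tolerance, and quadratic convergence for a tolerance proportional to the eigenvalue residual. Both results require a start near a simple eigenpair. With real data, moreover, every shift is real. The classical way to reach complex eigenvalues with real vectors is the double shift of Francis [6]. Combined with a fixed normalisation it gives Algorithm 2.1 below, which is the vector form of the double-shift LR algorithm for tridiagonal matrices [5], [13].

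Local quadratic convergence of such algorithms is known [14]. Convergence from almost every start has been proved for normal matrices, by Parlett [10] for Rayleigh quotient iteration and by Batterson [3] for the Francis QR algorithm. For nonsymmetric real matrices, Batterson and Smillie [4] showed that Rayleigh quotient iteration can fail on open sets of matrices and starting vectors. Guarantees for nonnormal problems have been obtained by changing the shift rule. Jenkins and Traub [9] precede variable shifts by a fixed-shift stage. Banks, Garza-Vargas and Srivastava use higher-degree and exceptional shifts in the QR algorithm [1], and high powers of shifted inverses in inverse iteration [2]. They work in complex arithmetic and assume a bound on the eigenvector condition number.

We prove that the real double-shift iteration with a fixed normalisation needs no such change. For every real diagonalisable pencil, however nonnormal, it converges from almost every real start, under the standing assumptions of Section 2. We know of no published theorem of this kind for an unmodified Francis shift on real nonnormal problems.

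The proof compares volumes. One step multiplies a certain volume form by exactly four, and a point has at most four preimages. These two numbers cancel, so they do not imply convergence. The main work is to show that a definite proportion of the iterated preimages is missing over the reals. If all of them were real, one backward orbit would have nested real shift intervals. We prove that such an orbit cannot be long unless its residual becomes small.

Section 2 describes the iteration and computes its Jacobian. Section 3 contains the convergence theorem. Section 4 treats inexact solves and the LR algorithm, and Section 5 summarises the results and their limits. The bound on nested orbits is proved in the Appendix.

Throughout, $\mathcal P_k$ denotes the real polynomials of degree at most $k$. The norm $\|\cdot\|$ is Euclidean, and for a polynomial it is applied to the coefficients. Arithmetic is exact.

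## 2 Double-Shift Inverse Iteration.

Put $B=M^{-1}A$. Let $p$ be the minimal polynomial of $B$ and let $m$ be its degree. We make two standing assumptions.

- We assume $m\ge3$. Otherwise every vector already lies in an invariant subspace of dimension at most two.
- We fix $c\in\mathbb R^n$ such that $c,B^Tc,\dots,(B^T)^{m-1}c$ are linearly independent. Almost every $c$ has this property.

The Newton iteration in [7] solves $(B-\lambda I)y=x$ and sets $x'=y/c^Ty$ and $\lambda'=\lambda+1/c^Ty$. Hence its shift satisfies $c^T(B-\lambda'I)x'=0$. Imposing the corresponding two conditions on a quadratic gives the following method.

**ALGORITHM 2.1 (DOUBLE-SHIFT INVERSE ITERATION).** *Given a nonzero $x^{(0)}\in\mathbb R^n$. For $i=0,1,2,\dots$*

1. *Find the monic quadratic $\pi^{(i)}$ with $c^T\pi^{(i)}(B)x^{(i)}=c^TB\pi^{(i)}(B)x^{(i)}=0$.*
2. *Evaluate the residual $\rho^{(i)}=\|\pi^{(i)}(B)x^{(i)}\|/(\|\pi^{(i)}\|\,\|x^{(i)}\|)$.*
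3. *Solve $\pi^{(i)}(B)y^{(i)}=x^{(i)}$.*
4. *Set $x^{(i+1)}=y^{(i)}/\|y^{(i)}\|$.*

The zeros $\xi_1,\xi_2$ of $\pi^{(i)}$ are the *shifts*. Step 1 is a $2\times2$ linear system once the vectors $(B^T)^jc$, $j\le3$, have been stored. For distinct shifts, step 3 gives $y=(y_1-y_2)/(\xi_1-\xi_2)$, where $y_l$ solves (1.1) with $\xi=\xi_l$. For a conjugate pair this is the real vector $\operatorname{Im}y_1/\operatorname{Im}\xi_1$, so one solve suffices (cf. [11]). We say that the algorithm *breaks down* if the system in step 1 or step 3 is singular.

We shall use the classical language of moments and formal orthogonal polynomials (see [8]). Let $V$ be the space of linear functionals on $\mathbb R[z]$ that vanish on the multiples of $p$. We identify $\varphi\in V$ with $(\mu_0,\dots,\mu_{m-1})\in\mathbb R^m$, where $\mu_j=\varphi(z^j)$. For a polynomial $f$ define $(f\varphi)(g)=\varphi(fg)$. Then $f\varphi=f(Z)\varphi$, where $Z$ is the companion matrix of $p$. Put

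$$D_k(\varphi)=\det(\mu_{i+j})_{i,j=0}^{k-1}.$$

The columns of the matrix defining $D_m$ are $\varphi,Z\varphi,\dots,Z^{m-1}\varphi$, so

$$D_m(f\varphi)=\det f(Z)\,D_m(\varphi). \tag{2.1}$$

If $D_2(\varphi)\ne0$, there is a unique monic quadratic $\pi_\varphi$ with $\varphi(\pi_\varphi\mathcal P_1)=0$. By Cramer's rule,

$$D_2(\varphi)\,\pi_\varphi(\lambda)=(\mu_1-\lambda\mu_0)(\mu_3-\lambda\mu_2)-(\mu_2-\lambda\mu_1)^2=D_2((z-\lambda)\varphi). \tag{2.2}$$

In this case we put $\rho(\varphi)=\|\pi_\varphi\varphi\|/(\|\pi_\varphi\|\,\|\varphi\|)$.

Call $\varphi$ *regular* if $D_1(\varphi),\dots,D_m(\varphi)$ are nonzero and $\pi_\varphi$ is coprime to $p$. For regular $\varphi$ define

$$T\varphi=\pi_\varphi(Z)^{-1}\varphi.$$

A vector $x$ determines the functional $\varphi_x(f)=c^Tf(B)x$, and $x\mapsto\varphi_x$ maps onto $V$ by the choice of $c$. Since $\varphi_{f(B)x}=f\varphi_x$, a step of Algorithm 2.1 takes a regular $\varphi_x$ to a positive multiple of $T\varphi_x$.

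**LEMMA 2.1.** *The regular functionals form an open set of full measure in $V$. On this set*

$$\det DT(\varphi)=4\,\frac{D_m(T\varphi)}{D_m(\varphi)}. \tag{2.3}$$

PROOF. For $k\le m$, the polynomial $D_k$ is nonzero at $\mu_0=\dots=\mu_{k-2}=0$, $\mu_{k-1}=1$. For each zero $\lambda$ of $p$, the middle expression in (2.2) is nonzero at $\mu_0=\mu_1=0$, $\mu_2=1$. The irregular functionals therefore form a proper algebraic subset of $V$.

Write $\pi=\pi_\varphi$ and $\psi=T\varphi$. A variation $\delta\varphi$ changes $\pi$ by $\delta\pi=G\,\delta\varphi\in\mathcal P_1$, which is determined by

$$\varphi(f\,\delta\pi)=-\delta\varphi(f\pi),\qquad f\in\mathcal P_1 .$$

Define $F:\mathcal P_1\to V$ by $F\ell=\ell\psi$. Differentiating $\varphi=\pi\psi$ gives $DT=\pi(Z)^{-1}(I-FG)$. Since $(\ell\psi)(f\pi)=\varphi(f\ell)$, we have $GF=-I$ on $\mathcal P_1$. Thus $\det(I-FG)=\det(I-GF)=4$, and (2.1) gives (2.3). □

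Let $S$ be the unit sphere of $V$. Let $\nu$ be surface measure on $S$ divided by $|D_m|$, and put $\widehat Tu=Tu/\|Tu\|$. In polar coordinates $\varphi=tu$ we have

$$\frac{d\varphi}{|D_m(\varphi)|}=\frac{dt}{t}\,d\nu(u),\qquad T(tu)=t\|Tu\|\,\widehat Tu .$$

Hence, at regular points, $\widehat T$ is a local diffeomorphism with Jacobian $4$ relative to $\nu$. In particular, preimages of null sets are null. The set $X$ of points of $S$ whose entire forward orbit is regular therefore has full measure, and $\widehat TX\subset X$.

## 3 Convergence from Almost Every Real Start.

**THEOREM 3.1 (GLOBAL CONVERGENCE).** *Under the standing assumptions of Section 2, let $x^{(0)}$ be a standard Gaussian vector in $\mathbb R^n$. With probability one, Algorithm 2.1 never breaks down. Furthermore:*

*a) For every $\varepsilon>0$ there are constants $C$ and $\gamma<1$ with the following property. For every $k$, the probability that all shifts in steps $0,\dots,k$ have distance at least $\varepsilon$ from the spectrum is at most $C\gamma^k$.*

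*b) Suppose that $B$ is diagonalisable over $\mathbb C$. With probability one there are a real invariant subspace $\mathcal U$ of dimension one or two and an index $i_0$ such that*

$$\operatorname{dist}(x^{(i)},\mathcal U)+\rho^{(i)}=O\big(2^{-2^{\,i-i_0}}\big),\qquad \rho^{(i+1)}=O\big((\rho^{(i)})^2\big).$$

*Each eigenvalue of $B|_{\mathcal U}$ is the limit of a sequence of shifts, one from each step. Moreover $\operatorname{Prob}(i_0>k)\le C\gamma^k$ for some $C$ and $\gamma<1$.*

*The constants $C$ and $\gamma$ depend on $B$ and $c$, and in a) also on $\varepsilon$. The implied constants may also depend on $x^{(0)}$.*

### 3.1 Counting real predecessors

A *predecessor* of $\varphi$ is a regular $\psi\in V$ with $T\psi=\varphi$.

**LEMMA 3.2.** *A regular $\varphi$ has at most four predecessors. If it has four, then one of them, denoted $\varphi^*$, satisfies $D_2(\varphi^*)>0$, and $\pi_{\varphi^*}$ has two distinct real zeros. If in addition $D_2(\varphi)>0$, then the zeros of $\pi_\varphi$ are real and those of $\pi_{\varphi^*}$ lie between them.*

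PROOF. A predecessor has the form $\psi=\pi\varphi$, where the monic quadratic $\pi=\pi_\psi$ satisfies

$$\varphi(\pi^2\mathcal P_1)=0. \tag{3.1}$$

Let $\chi$ be the monic cubic with $\varphi(\chi\mathcal P_2)=0$, and put $\kappa=\mu_1/\mu_0$. Division by $\pi_\varphi$ and the orthogonality relations give

$$\chi=(z-\alpha)\pi_\varphi-\beta(z-\kappa),\qquad \beta=\frac{D_1D_3}{D_2^2}\ne0,\qquad \pi_\varphi(\kappa)=-\frac{D_2}{D_1^2}\neq0, \tag{3.2}$$

where $\alpha$ is real and the determinants are those of $\varphi$. Thus $\pi_\varphi$ is a unit of the algebra $\mathcal C=\mathbb R[z]/(\chi)$.

For $f\in\mathcal P_5$, the value $\varphi(f)$ depends only on $f$ modulo $\chi$. So $\varphi$ induces a bilinear form on $\mathcal C$, which is nondegenerate because $D_3\ne0$. The orthogonal complement of $\mathcal P_1$ is the line spanned by $\pi_\varphi$. Hence (3.1) says that

$$\pi^2\equiv t\,\pi_\varphi\pmod\chi \tag{3.3}$$

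for some real $t$.

Suppose that $t=0$. Then the cubic $\chi$ divides $\pi^2$, so $\chi=\pi\ell$ with $\ell$ linear. This gives $\psi(\ell\mathcal P_1)=0$, contrary to $D_2(\psi)\neq0$. Hence $t\ne0$, and $\pi$ is a unit of $\mathcal C$.

Fix one such quadratic $\pi_0$. For any other one, $(\pi/\pi_0)^2$ is a real constant in $\mathcal C$. This constant is positive, as we see by evaluating at a real zero of $\chi$. Thus $\pi$ is a real multiple of $e\pi_0$, where $e^2=1$ in $\mathcal C$. If $\chi$ has $s$ distinct irreducible real factors, then $\mathcal C$ is a product of $s$ local rings, and $e=\pm1$ in each. There are therefore at most $2^{s-1}\le4$ predecessors.

Suppose that there are four. Then $\chi$ has real zeros $\theta_1<\theta_2<\theta_3$, and every sign pattern of $(\pi(\theta_j))_j$ occurs, up to a common sign. Let $\pi^*$ be the quadratic with alternating signs, and put $\varphi^*=\pi^*\varphi$. The zeros of $\pi^*$ lie in $(\theta_1,\theta_2)$ and $(\theta_2,\theta_3)$.

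On $\mathcal P_5$ we have the Gauss rule $\varphi(f)=\sum_j\omega_jf(\theta_j)$, with real nonzero weights. By (3.1), the vector $(\omega_j\pi^*(\theta_j)^2)_j$ is proportional to $(1/\chi'(\theta_j))_j$. Hence the $\omega_j$ alternate in sign, and the numbers $\omega_j\pi^*(\theta_j)$ all have the same sign. The form $f\mapsto\varphi^*(f^2)$ is therefore definite on $\mathcal P_1$, which means that $D_2(\varphi^*)>0$.

Finally, let $D_2(\varphi)>0$. By (3.2), $\pi_\varphi$ has real zeros on either side of $\kappa$, and $\chi$ takes opposite signs at these zeros. Hence $\pi_\varphi(\theta_j)<0$ for some $j$. By (3.3) this holds for every $j$. So all the $\theta_j$, and with them the zeros of $\pi^*$, lie between the zeros of $\pi_\varphi$. □

The next lemma turns this nesting into a strict volume inequality.

**LEMMA 3.3.** *For every $\eta>0$ there are $C$ and $\gamma<1$ with the following property. If $E\subset X$ is a Borel set and $\rho(\widehat T^iu)\ge\eta$ for all $u\in E$ and $0\le i\le k$, then*

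$$\nu(E)\le C\gamma^k\,\nu(\widehat T^kE).$$

PROOF. Let $X_\eta=\{u\in X:\rho(u)\ge\eta\}$. Take $N$ from Theorem A.1 and put $l=N+1$. Given $u_0\in X$, count the sequences $u_1,\dots,u_l\in X_\eta$ with $\widehat Tu_j=u_{j-1}$. By Lemma 3.2 there are at most $4^l$.

Suppose that there are exactly $4^l$. Then every point at depth less than $l$ in this tree has four predecessors, all of which lie in $X_\eta$ after normalisation. We may therefore define $\varphi_0=u_0^*$ and $\varphi_j=\varphi_{j-1}^*$ for $1\le j\le N$. By Lemma 3.2 these functionals have $D_2>0$ and nested shift intervals. This contradicts Theorem A.1.

There are thus at most $4^l-1$ such sequences. It follows that $E\cap\widehat T^{-k}\{u\}$ has at most $4^k(1-4^{-l})^{\lfloor k/l\rfloor}$ elements. The lemma now follows from the change of variables formula

$$4^k\nu(E)=\int_{\widehat T^kE}\#\big(E\cap\widehat T^{-k}\{u\}\big)\,d\nu(u).\qquad\square$$

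### 3.2 Proof of Theorem 3.1

The functional $\varphi_{x^{(0)}}$ is a nondegenerate centred Gaussian vector in $V$. Its direction therefore has a bounded density on $S$, and for every Borel set $E\subset S$,

$$\operatorname{Prob}(E)\le C\int_E|D_m|\,d\nu\le C'\nu(E). \tag{3.4}$$

In particular the direction lies in $X$ with probability one, and then there is no breakdown.

The measure $\nu$ is infinite. To use Lemma 3.3 we show that after $k$ steps the unconverged orbits occupy a volume that is only polynomial in $k$.

*Part a).* Let $\mathcal G$ be the group of units of $\mathbb R[z]/(p)$ modulo positive scalars. It is an abelian Lie group of dimension $m-1$ with finitely many components. Hence it is the product of a finite group, a torus and a vector space.

Fix $u_*\in S$ with $D_m(u_*)\ne0$. The map $f\mapsto fu_*/\|fu_*\|$ identifies $\mathcal G$ with $\{u\in S:D_m(u)\ne0\}$. By (2.1), $\nu$ is then a Haar measure. Consequently, for compact $Q\subset\mathcal G$, the set $Q^k$ of $k$-fold products satisfies $\nu(Q^k)=O(k^{m-1})$.

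Consider the polynomials of norm one in $\mathcal P_2$ whose zeros all have distance at least $\varepsilon$ from the spectrum. They form a compact set of units. Let $Q$ be a compact symmetric neighbourhood of the identity containing their classes.

Let $E_k\subset X$ be the event in a). By compactness, $\rho\ge\eta$ in steps $0,\dots,k$ of every orbit starting in $E_k$, where $\eta>0$ does not depend on $k$. Also $\widehat T^k(E_k\cap gQ)\subset gQ^{k+1}$ for every $g\in\mathcal G$. Lemma 3.3 gives

$$\nu(E_k\cap gQ)\le C\gamma^k(k+1)^{m-1},$$

uniformly in $g$. By (2.1), $|D_m|$ varies by a bounded factor on each set $gQ$. Fubini's theorem therefore gives

$$\int_{E_k}|D_m|\,d\nu\le C\int_{\mathcal G}|D_m(g)|\,\nu(E_k\cap gQ)\,d\nu(g)\le C'\gamma^k(k+1)^{m-1}.$$

Part a) follows from (3.4) after a slight increase of $\gamma$.

*Part b).* Now $p$ has simple zeros $\lambda_1,\dots,\lambda_m$, and $\varphi(f)=\sum_jw_jf(\lambda_j)$, with conjugate weights at conjugate eigenvalues. Let $a$ be the largest of the numbers $|w_j|$ and let $b$ be the third largest.

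Let $\pi\in\mathcal P_2$ have norm one and satisfy $\varphi(\pi\mathcal P_1)=0$. There are constants $C_0,C_1\ge1$, depending only on $p$, such that

$$|\pi(\lambda_j)|\le C_0\ \text{ for all } j,\qquad |\pi(\lambda_j)|\ge C_0^{-1}\ \text{ for all but at most two } j, \tag{3.5}$$

$$|\pi(\lambda_j)w_j|\le C_1b\ \text{ for all } j. \tag{3.6}$$

The lower bound in (3.5) follows by interpolation at three eigenvalues. For the $m-2$ smallest weights, (3.6) follows from (3.5). For the other two, it follows by solving the equations $\sum_j\pi(\lambda_j)w_j=\sum_j\lambda_j\pi(\lambda_j)w_j=0$ for the corresponding two terms. The lower bound in (3.5) applies to at least one of the three largest weights, so

$$C^{-1}\,b/a\le\|\pi\varphi\|/\|\varphi\|\le C\,b/a . \tag{3.7}$$

Let $\varphi$ be regular, and use primes for the next iterate. Up to a common factor, its weights are $w_j'=w_j/\pi(\lambda_j)$. By (3.5) and (3.6),

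$$b'\le C_0^2C_1b,\qquad |w_j'|\ge\frac{|w_j|^2}{C_1b}. \tag{3.8}$$

With $K=C_0^2C_1^2$ this gives

$$\frac{|w_j'|}{Kb'}\ge\Big(\frac{|w_j|}{Kb}\Big)^2. \tag{3.9}$$

Call the index $j$ *locked* if $|w_j|>2Kb$. At most two indices are locked at any step, and the locked set is closed under conjugation. By (3.9), a locked index remains locked, and $b/|w_j|$ tends to zero doubly exponentially. Let $i_0$ be the first step at which an index is locked, with $i_0=\infty$ if there is none.

Before step $i_0$ we have $a\le2Kb$, so (3.7) gives $\rho\ge\eta$ for a fixed $\eta>0$. Put $h=\min_j|w_j|/a$. If no index is locked in the next iterate, then (3.5) and (3.8) give

$$a'\le2KC_0^2C_1\,a,\qquad \min_j|w_j'|\ge C_0^{-1}\min_j|w_j|.$$

Thus $h'\ge h_0h$ for a constant $h_0\in(0,1)$.

Now $|D_m|$ is a constant multiple of $\prod_j|w_j|$. Hence $d\varphi/|D_m|$ is a constant multiple of Lebesgue measure in the logarithms of the moduli and the arguments of the independent weights. It follows that

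$$\nu\{h\ge t\}\le C\,(1+\log(1/t))^{m-1},\qquad 0<t\le1 .$$

Let $E_k=\{u\in X:\ i_0>k,\ h(u)\ge e^{-k}\}$. Then $h\ge(h_0/e)^k$ on $\widehat T^kE_k$, and Lemma 3.3 gives $\nu(E_k)\le C\gamma^k(k+1)^{m-1}$. The set $\{h<e^{-k}\}$ has surface measure $O(e^{-k})$. By (3.4), $i_0$ has an exponential tail. In particular it is finite with probability one.

Let $\Lambda$ be the set of eigenvalues whose indices are eventually locked. Since $D_m(\varphi_{x^{(0)}})\ne0$, the map $x\mapsto\varphi_x$ is an isomorphism from the Krylov space of $x^{(0)}$ onto $V$. All iterates lie in that Krylov space. Let $\mathcal U$ be its subspace corresponding to the functionals whose weights vanish outside $\Lambda$. This is a real invariant subspace of dimension $|\Lambda|\in\{1,2\}$.

The weights outside $\Lambda$ never exceed $2Kb$. Hence $\operatorname{dist}(x^{(i)},\mathcal U)=O(b/a)$, and by (3.7) the residual $\rho^{(i)}$ is comparable to $b/a$. Both rates now follow from (3.9).

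Finally, (3.6) shows that $\pi^{(i)}(\lambda)/\|\pi^{(i)}\|\to0$ for each $\lambda\in\Lambda$. By Hurwitz's theorem, the zero of $\pi^{(i)}$ nearest to $\lambda$ tends to $\lambda$. □

### 3.3 An example

**EXAMPLE 3.1.** Let $n=3$, with $\lambda_1$ real and $\lambda_2=\bar\lambda_3$ not real. Step 1 makes $(w_j\pi(\lambda_j))_j$ proportional to $(1/p'(\lambda_j))_j$. In the coordinate

$$\zeta=\frac{p'(\lambda_2)w_2}{p'(\lambda_1)w_1},$$

Algorithm 2.1 is therefore the map $\zeta\mapsto\zeta^2$. Barring breakdown, it converges to the real eigendirection if $|\zeta|<1$, and to the invariant plane of the complex pair if $|\zeta|>1$. It does not converge if $|\zeta|=1$. Thus both dimensions in Theorem 3.1 occur, and "almost every" cannot be replaced by "every".

## 4 Inexact Solves & the LR Algorithm.

### 4.1 Inexact solves

We now solve the linear system only to a relative tolerance, as in [7].

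**ALGORITHM 4.1 (INEXACT DOUBLE-SHIFT INVERSE ITERATION).** *Proceed as in Algorithm 2.1, with two changes. In step 1, accept any nonzero $\pi^{(i)}\in\mathcal P_2$ that satisfies the two conditions, and stop if it vanishes at an eigenvalue. In step 3, choose $\tau^{(i)}<1$ and accept any real $y^{(i)}$ with*

$$\|\pi^{(i)}(B)y^{(i)}-x^{(i)}\|\le\tau^{(i)}\|x^{(i)}\|. \tag{4.1}$$

Suppose that $\pi$ is monic with distinct zeros, and that the two systems (1.1) are solved with residuals $\mathrm{res}_1$ and $\mathrm{res}_2$. Then the vector on the left of (4.1) is

$$\frac{(B-\xi_2I)M^{-1}\mathrm{res}_1-(B-\xi_1I)M^{-1}\mathrm{res}_2}{\xi_1-\xi_2}.$$

Only (4.1) is used below, so any inner solver and preconditioner may be employed, including a tuned preconditioner as in [7].

**THEOREM 4.1.** *In addition to the standing assumptions, let all eigenvalues of $B$ be simple.*

*a) There are constants $C_2,\tau_0>0$ such that every step of Algorithm 4.1 with $\tau^{(i)}\le\tau_0$ satisfies*

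$$\rho^{(i+1)}\le C_2\,(\rho^{(i)}+\tau^{(i)})\,\rho^{(i)}.$$

*b) For every $\delta>0$ there are a tolerance $\tau_\delta>0$ and a set of starting vectors of Gaussian measure at least $1-\delta$ with the following property. Every run from this set with all $\tau^{(i)}\le\tau_\delta$ either stops at an eigenvalue or has $\rho^{(i)}\to0$ at least linearly. If also $\tau^{(i)}=O(\rho^{(i)})$, the residuals converge quadratically.*

PROOF. Here $x\mapsto\varphi_x$ is an isomorphism of $\mathbb R^n$ onto $V$. The estimates (3.5)–(3.7) did not use regularity. Scale so that $a=1$ and $\|\pi\|=1$. Then (4.1) gives

$$\pi(\lambda_j)w_j'=w_j+e_j,\qquad |e_j|\le C\tau^{(i)}.$$

Choose $\tau_0$ with $C\tau_0\le1/2$. Applying (3.6) to the largest weight gives $a'\ge1/(2C_1b)$. For all but at most two indices, (3.5) and (3.6) give $|w_j'|\le C_0(C_0C_1b+C\tau^{(i)})$. Hence $b'/a'\le C'b\,(b+\tau^{(i)})$, and a) follows from (3.7).

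By Theorem 3.1, there are an index $k$ and a compact set of starting directions, of probability at least $1-\delta$, on which the exact iteration is regular through step $k$ and has $\rho^{(k)}\le1/(8C_2)$. Near a regular point, $\pi$ is unique up to scale, and for its monic version $\pi(B)^{-1}$ depends continuously on $x$. As the tolerance tends to zero, the first $k$ inexact iterates therefore approach the exact ones, up to sign, uniformly on this compact set.

Choose $\tau_\delta\le\min\{\tau_0,1/(4C_2)\}$ so small that every such inexact run has $\rho^{(k)}\le1/(4C_2)$. By a), each later step at least halves the residual. The quadratic rate also follows from a). □

These are the two rates obtained locally for a single shift in [7]. Here no closeness of the starting vector is assumed.

### 4.2 The double-shift LR algorithm

Let $J$ be a real tridiagonal matrix of order $n\ge3$, and let $\pi$ be the characteristic polynomial of its trailing $2\times2$ block. The LR step with Francis shifts is

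$$\pi(J)=LR,\qquad J'=L^{-1}JL=RJR^{-1}, \tag{4.2}$$

where $L$ is unit lower triangular and $R$ is upper triangular and nonsingular. The two expressions for $J'$ show that it is both lower and upper Hessenberg, and hence tridiagonal.

Numbering from the bottom, let $\alpha_1,\dots,\alpha_n$ be the diagonal entries of $J$. Let $\beta_k=J_{n-k,n-k+1}J_{n-k+1,n-k}$ be the product of the two entries that couple the trailing $k\times k$ block to the rest.

**THEOREM 4.2.** *For almost every real tridiagonal matrix of order $n\ge3$, all steps (4.2) exist, and for $k=1$ or $k=2$ the following hold.*

*a) $\beta_k^{(i)}=O(2^{-2^{\,i-i_1}})$ for some index $i_1$.*

*b) The eigenvalues of the trailing $k\times k$ block converge to eigenvalues of $J$.*

*Suppose further that a trailing block is split off whenever $|\beta_1|$ or $|\beta_2|$ falls below a positive threshold. Then almost every real tridiagonal matrix is reduced to blocks of order at most two in finitely many steps, without breakdown.*

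PROOF. Take $B=J$ and $c=x=e_n$, so that $\varphi(f)=e_n^Tf(J)e_n$. The first $k$ Krylov vectors of $J$ and of $J^T$, started from $e_n$, are supported on the last $k$ coordinates and form triangular systems there. Therefore

$$D_k(\varphi)=\beta_1^{k-1}\beta_2^{k-2}\cdots\beta_{k-1},\qquad D_k(f\varphi)=D_k(\varphi)\,\det[f(J)]_k, \tag{4.3}$$

where $[\,\cdot\,]_k$ denotes the trailing $k\times k$ block. If all $\beta_k\neq0$, the standing assumptions hold with $m=n$. By (2.2) and (4.3), the Francis polynomial is $\pi_\varphi$.

Suppose that $\varphi$ and $T\varphi$ are regular. By (4.3), all trailing principal minors of $\pi(J)^{-1}$ are nonzero. By Jacobi's identity for complementary minors, so are all leading principal minors of $\pi(J)$. Hence the step (4.2) exists. Since $Le_n=e_n$ and $e_n^TL^{-1}=R_{nn}e_n^T\pi(J)^{-1}$, the functional belonging to $J'$ is $R_{nn}T\varphi$. Thus, up to scalar factors, the LR algorithm follows the orbit of $T$.

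We next compare null sets. Where all $\beta_k\ne0$, the map

$$(\alpha_1,\beta_1,\alpha_2,\dots,\beta_{n-1},\alpha_n)\mapsto(\mu_1,\dots,\mu_{2n-1})$$

has a triangular Jacobian, whose diagonal entries are $1$ or products of the $\beta_k$. Where $D_n\ne0$, these moments correspond diffeomorphically to $(p,\mu_1,\dots,\mu_{n-1})$, through the equations $\varphi(p\mathcal P_{n-1})=0$.

For each square-free $p$, the proof of Theorem 3.1 b) shows that almost every $\varphi$ has a regular orbit with $\rho\to0$. This property is invariant under scaling, so it holds almost everywhere on $\mu_0=1$. It is a Borel condition in $(p,\varphi)$. By Fubini's theorem it holds for almost every $J$, and by (3.7) it implies that an index becomes locked.

If exactly one index $j$ is eventually locked, then the normalisation $\mu_0=1$ gives $\alpha_1\to\lambda_j$ and $\beta_1=D_2=O(b/a)$.

Suppose that two indices are locked, and label them at each step so that $|w_1|\ge|w_2|$. The two shifts converge to the corresponding eigenvalues. By the Cauchy–Binet formula, $D_k$ is a sum of products of $k$ distinct weights, each multiplied by a squared Vandermonde determinant. For large $i$ we therefore have

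$$|D_1|\le C|w_1|,\qquad |D_2|\ge C^{-1}|w_1w_2|,\qquad |D_3|\le C|w_1w_2|\,b .$$

Hence $\beta_2=D_1D_3/D_2^2=O(b/|w_2|)$. In both cases (3.9) gives the rate in a).

Finally, by Lemma 2.1 and the coordinates above, preimages of null sets under an LR step are null in the parameters $(\alpha,\beta)$. The same is true of the projection onto the parameters of a leading block. There are only countably many choices of the step and the position of the first split. The last assertion therefore follows by induction on $n$. □

## 5 Conclusions.

With a fixed generic normalisation vector, real double-shift inverse iteration converges from almost every real start for every diagonalisable pencil satisfying the assumptions of Section 2. It needs no exceptional shifts and no bound on the eigenvector condition number. The result carries over to the Francis-shifted LR algorithm on real tridiagonal matrices. For simple eigenvalues, convergence of the residual survives sufficiently accurate inexact solves, with probability arbitrarily close to one.

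The constants in the tail bounds come from a compactness argument and are not explicit. For defective pencils we have proved only that the shifts come arbitrarily close to the spectrum. We make no claim about element growth or rounding errors in the LR algorithm. The proof does not decide whether the real single-shift iteration of [7] converges almost everywhere when the spectrum is real.

## A Nested Shifts.

This appendix proves the bound used in Lemma 3.3. The polynomial $p$ may have multiple zeros.

**THEOREM A.1.** *For every $\eta>0$ there is an integer $N$, depending on $p$ and $\eta$, such that no sequence $\varphi_0,\dots,\varphi_N\in V$ has all of the following properties, where $\pi_k=\pi_{\varphi_k}$.*

*a) $D_2(\varphi_k)>0$ and $\rho(\varphi_k)\ge\eta$ for $0\le k\le N$.*

*b) $\varphi_k=\pi_k\varphi_{k-1}$ for $1\le k\le N$.*

*c) Each $\pi_k$ has real zeros $r_k<s_k$, and $[r_k,s_k]\subset[r_{k-1},s_{k-1}]$ for $1\le k\le N$.*

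PROOF. Suppose that such sequences exist with $N\to\infty$. We pass to subsequences freely, and all limits are taken as $N\to\infty$.

The indices with $0\in[r_k,s_k]$ form an initial segment. Keep either this segment or its complement, whichever is longer, and replace $z$ by $-z$ if necessary. We may then assume one of the following:

$$\text{(I)}\quad r_k\le0\le s_k\ \text{ for all }k,\qquad\qquad\text{(II)}\quad r_k>0\ \text{ for all }k.$$

Put $\sigma_k=\max\{1,\min(|r_k|,|s_k|)\}$. This sequence is nonincreasing under (I) and nondecreasing under (II). Let $W$ be the largest number of indices $k$ for which $\sigma_k$ lies in a single interval $[\sigma,2\sigma]$ with $\sigma\ge1$.

*Scaling.* Given $\sigma\ge1$, put $\tilde\varphi_k(f)=\varphi_k(f(z/\sigma))$ and $\tilde\pi_k(z)=\pi_k(\sigma z)$. Then

$$\tilde\varphi_k=\tilde\pi_k\tilde\varphi_{k-1},\qquad\tilde\varphi_k(\tilde\pi_k\mathcal P_1)=0,\qquad D_2(\tilde\varphi_k)>0. \tag{A.1}$$

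On the scaled moments, multiplication by $z$ is represented by the companion matrix $Z_\sigma$ of $\sigma^{-m}p(\sigma z)$. If $\sigma\to\infty$, then $Z_\sigma$ tends to the nilpotent shift

$$Z_\infty(\mu_0,\dots,\mu_{m-1})=(\mu_1,\dots,\mu_{m-1},0).$$

The value of a scaled functional at $f$ is the first component of its image under $f(Z_\sigma)$. Convergence of moment vectors and of $Z_\sigma$ therefore implies convergence on every polynomial. Before taking limits, we may multiply each functional and each polynomial by a nonzero scalar.

We shall also use the following observation.

(∗) *Let $g_0=1,g_1,\dots,g_m$ be polynomials whose degrees increase by one or two at each step. A functional that vanishes on every $g_j\mathcal P_1$ vanishes on $\mathcal P_{m-1}$.*

Indeed, these spaces together contain a polynomial of each degree less than $m$.

*Case 1: $W\to\infty$.* Choose $\sigma\ge1$ such that $W$ consecutive values $\sigma_k$ lie in $[\sigma,2\sigma]$. The angles $\vartheta_k=\arctan(r_k/\sigma)$ and $\vartheta_k'=\arctan(s_k/\sigma)$ are monotone and bounded. Among these $W$ indices there are therefore $m+1$ consecutive ones, $k,\dots,k+m$, on which both angles vary by $o(1)$.

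The polynomial $\tilde\pi_j$ is proportional to

$$(z\cos\vartheta_j-\sin\vartheta_j)(z\cos\vartheta_j'-\sin\vartheta_j').$$

So these $m+1$ polynomials have a common nonzero limit $f$. It has a zero in $[-2,2]$, and hence is not constant.

Let $\psi$ be the limit of $\tilde\varphi_k/\|\tilde\varphi_k\|$. By (A.1), $\psi(f^{j+1}\mathcal P_1)=0$ for $0\le j\le m$. Thus $f\psi=0$ by (∗). If $\sigma$ stays bounded, this contradicts $\rho(\varphi_k)\ge\eta$. If $\sigma\to\infty$, both zeros of $\tilde\pi_k$ have modulus at least one, so $f(0)\ne0$. Then $f(Z_\infty)$ is invertible and $\psi=0$, which is again a contradiction.

*Case 2: $W$ is bounded.* Now $\sigma_k$ changes by a factor greater than two in any $W$ steps. Hence $\sigma_k\to\infty$ uniformly for $N/3\le k\le2N/3$.

Let $\varphi_{\rm end}$ be $\varphi_0$ under (I) and $\varphi_N$ under (II). Consider two of its nonzero moments $\mu_i,\mu_j$, with $i<j<m$. The values of $\sigma$ for which

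$$N^{-1}\le\frac{|\mu_i|\,\sigma^{-i}}{|\mu_j|\,\sigma^{-j}}\le N$$

lie in an interval of the form $[t,N^2t]$. Such an interval contains $\sigma_k$ for only $O(\log N)$ indices $k$. We may therefore choose $k\in[N/3,2N/3]$ so that $\sigma=\sigma_k$ avoids all these intervals.

At this scale one moment dominates all the others by a factor of at least $N$. So a scalar multiple of $\tilde\varphi_{\rm end}$ tends to a coordinate vector $e_d$, with $0\le d<m$.

*Case 2 under (I).* The functional $\tilde\varphi_k$ is proportional to $q(Z_\sigma)\tilde\varphi_0$, where

$$q(z)=\prod_{j=1}^k(1-\sigma z/r_j)(1-\sigma z/s_j),\qquad \sum_{j=1}^k\Big(\frac{\sigma}{|r_j|}+\frac{\sigma}{|s_j|}\Big)\le4W .$$

The bound on the sum shows that $q(Z_\sigma)$ is bounded. By telescoping, it also shows that $q(Z_\sigma)-q(Z_\infty)\to0$. Hence a multiple of $\tilde\varphi_k$ tends to $\psi=\lim q(Z_\infty)e_d$.

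Let $\mu_j$ now denote the moments of $\psi$. The matrix $Z_\infty$ acts as differentiation on exponential generating functions, so

$$g(t):=\sum_{j<m}\mu_j\frac{t^j}{j!}=\lim\ q\Big(\frac{d}{dt}\Big)\frac{t^d}{d!}.$$

Each operator $1-v\,d/dt$ with $v$ real preserves the degree, the leading coefficient and the property of having only real zeros. The last fact is the Hermite–Poulain theorem, a consequence of Rolle's theorem. Thus $g$ has degree exactly $d$ and only real zeros $t_1,\dots,t_d$. In particular $\psi\ne0$.

For $0\le j\le m$, let $f_j$ be the limit of $\tilde\pi_{k+j}/\|\tilde\pi_{k+j}\|$. Each $f_j$ has a zero in $[-1,1]$, and so is not constant. Also $f_0(0)\ne0$, because the zeros of $\tilde\pi_k$ have modulus at least one. Since $\psi(f_0)=0$, we must have $d\ge1$.

If $\mu_0\neq0$, then evaluating $-(g'/g)'$ at zero gives Laguerre's inequality

$$\mu_1^2-\mu_0\mu_2=\mu_0^2\sum_{i=1}^dt_i^{-2}>0 .$$

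This contradicts $D_2(\psi)\ge0$. Hence $\psi(1)=0$.

Put $\psi_0=\psi$ and $\psi_j=f_j\psi_{j-1}$. By (A.1), $D_2(\psi_j)\ge0$ and $\psi_j(f_j\mathcal P_1)=0$. Suppose that $\psi_j(1)=0$. The inequality then forces $\psi_j(z)=0$. As $f_j\mathcal P_1$ contains a polynomial of degree exactly two, $\psi_j$ vanishes on $\mathcal P_2$. For $j<m$ this gives $\psi_{j+1}(1)=0$.

By induction, $\psi$ vanishes on $f_1\cdots f_j\mathcal P_1$ for $0\le j\le m$. Then $\psi=0$ by (∗), a contradiction.

*Case 2 under (II).* Here $r_k=\sigma$, and $s_j/\sigma\ge r_N/\sigma\to\infty$ for every $j$. The functional $\tilde\varphi_N$ is proportional to $q(Z_\sigma)\tilde\varphi_{k-1}$, where

$$q(z)=\prod_{j=k}^N(1-\sigma z/r_j)(1-\sigma z/s_j),\qquad \sum_{j=k}^N\Big(\frac{\sigma}{r_j}+\frac{\sigma}{s_j}\Big)\le4W .$$

As before, $q(Z_\sigma)$ and $q(Z_\infty)$ have a common limit. This limit is unit triangular, and so is invertible. Hence a multiple of $\tilde\varphi_{k-1}$ tends to $\psi=\lim q(Z_\infty)^{-1}e_d$.

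The number $\psi(1)$ is the limit of the coefficient of $z^d$ in the Taylor series of $1/q$. All zeros of $q$ are positive, and one of its factors is $1-z$. Therefore $\psi(1)\ge1$.

Suitable multiples of $\tilde\pi_k$, $\tilde\pi_{k-1}$ and $\tilde\pi_{k-2}$ tend to $z-1$, $z-u$ and $z-v$, with $u,v\in[0,1]$. By (A.1) at index $k-1$, we have $\psi((z-u)\mathcal P_1)=0$. Hence $\psi(f)=\psi(1)f(u)$ for $f\in\mathcal P_2$. By (A.1) at index $k$, we have $\psi((z-1)^2)=0$. It follows that $u=1$.

Since $Z_\infty-I$ is invertible, a multiple of $\tilde\varphi_{k-2}$ now tends to $\psi'=(Z_\infty-I)^{-1}\psi$. By (A.1) at index $k-2$, $\psi'(f)=\psi'(1)f(v)$ for $f\in\mathcal P_2$. Consequently

$$\psi'(1)(v-1)=\psi(1)\ne0,\qquad \psi'(1)(v-1)^2=\psi(z-1)=0 .$$

These two relations are incompatible, and the proof is complete. □
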